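# Real-Time Selective Detection Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

A tracker that cannot run its detector on a whole image must choose $k$ pixel boxes that cover as many of its $m$ particles as possible. The PartiMax algorithm of Satsangi, Whiteson, Oliehoek and Bouma chooses greedily among $r$ sampled boxes per iteration. With $t$ tilings, its known guarantee requires $r\ge tm/2-1$ and gives a ratio below $1-2/e\approx0.264$. We prove that, for every $r$, the unmodified algorithm covers at least $0.656\,\mathrm{OPT}-8tm/r$ particles in expectation. This constant exceeds $1-1/e$, and the sample size needed to approach it has optimal order in $t$, $m$ and $\mathrm{OPT}$. For arbitrary box families with 2-shallow cell complexity at most $cN$ on $N$ boxes, we prove the same bound with constant $1-1/e+\Omega(1/c)$, and show that this order is tight. That result is new even for exact greedy maximization.

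## 1 INTRODUCTION

High resolution cameras produce more pixels than a person detector can process in real time. In *selective detection*, the tracker uses its particle filter to pick a few promising pixel boxes and ignores the rest of the frame. The selection is repeated for every frame, so it must itself be cheap.

Satsangi et al. [2017] proposed PartiMax for this task. In each iteration it samples $r$ boxes in proportion to their marginal gains and keeps the best. It matches greedy maximization in their experiments, even for small $r$, but their theorem is much weaker. It needs a sample that grows with the number of particles, and it certifies only about a quarter of the optimal coverage $\mathrm{OPT}$.

In this paper, we show that PartiMax satisfies
$$\mathbb E[\text{coverage}]\ \ge\ \alpha\,\mathrm{OPT}-8tm/r\qquad\text{for every }r\ge1,$$
with a constant $\alpha$ above the classical greedy bound $1-1/e\approx0.632$:

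| Candidate boxes | $\alpha$ |
|---|---|
| Any tile coding | $1-(7/8)^8>0.656$ |
| The tile coding in the experiments of Satsangi et al. | $1-(5/6)^6>0.665$ |
| Any family of axis-parallel squares, disks or pseudo-disks | $1-\frac{25}{26e}>0.646$ |
| Any set system of density at most $c$, for $c\ge2$ (Section 3.3) | $1-\frac1e+\frac1{(9c+8)e}$ |

We begin by assigning each iteration a *level*, a robust version of the largest marginal gain, and show that PartiMax seldom falls short of its level. We then compare its selection with an optimal one through a pricing argument that tolerates these shortfalls. Finally, we construct instances that limit how far the constants and the sample size can be improved.

## 2 RELATED WORK

Greedy maximization achieves $1-1/e$ for monotone submodular functions [Nemhauser et al., 1978]. For general coverage problems no polynomial-time algorithm does better unless P = NP [Feige, 1998]. The analyses of sampled greedy algorithms by Mirzasoleiman et al. [2015] and Hassidim and Singer [2017] approach this constant from below.

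Badanidiyuru et al. [2012] show that exact greedy achieves $1-(1-1/q)^q$ if the optimally covered part of each chosen set lies in $q$ optimal sets. Our result for tile codings builds on this idea of *covering multiplicity*. Lemma 4 is a version of their theorem, with a different proof, that survives sampling and constrains only newly covered particles. Lemma 3 shows that every tile coding meets this weaker condition with $q=8$. Without tilings, covering multiplicity is unbounded even for unit squares.

For such families, the closest work is that of Bhore et al. [2026]. For 2-shallow cell complexity $cN$, their Theorem 3.2 and Lemma 2.3 give the ratio $1-1/e+\Omega(1/c^2)$. Their algorithm takes the best of LP rounding, greedy, and greedy started from an independent set. We obtain $1-1/e+\Omega(1/c)$ from greedy alone, with explicit constants. Their result also covers box costs, unions of several sparse classes and comparison with the LP optimum, which ours does not.

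Approximation schemes exist for several planar coverage problems [Jin et al., 2018; Chaplick et al., 2018]. They reach $1-\varepsilon$, which no greedy rule of the kind studied here can do, but their running times grow exponentially in a power of $1/\varepsilon$. They give no guarantee for PartiMax or for greedy maximization.

Our pricing argument is a form of dual fitting, and Lemma 6 uses the random sampling technique of Clarkson and Shor [1989].

## 3 BACKGROUND

### 3.1 BASIC SETUP

There are $m$ particles and a family $\mathcal X$ of $n$ boxes. Each particle is covered by at least one and at most $t$ boxes. For $\mathcal A\subseteq\mathcal X$, let $f(\mathcal A)$ be the number of particles covered by $\mathcal A$. Let $\mathcal A^*$ maximize $f$ among selections of at most $k$ boxes, and let $\mathrm{OPT}=f(\mathcal A^*)$. We call the members of $\mathcal A^*$ *optimal boxes*, and write $y_+=\max\{y,0\}$.

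In a *tile coding*, $\mathcal X$ consists of $t$ distinct translates of one rectangular grid, each of which partitions the image. Every particle then lies in exactly $t$ boxes. We write $t_x$ for the number of distinct horizontal offsets modulo the box width. Satsangi et al. use width 180 and horizontal step 60, so $t_x=3$ in their experiments.

### 3.2 PARTIMAX

The marginal gain of a box $b$ given $\mathcal A$ is $f(\mathcal A\cup\{b\})-f(\mathcal A)$. Greedy maximization adds a box of largest marginal gain $k$ times.

PartiMax instead makes $r$ independent draws in each iteration and adds the drawn box of largest gain. A draw picks a uniformly random uncovered particle and then a uniformly random box covering it. Hence
$$\Pr(\text{a draw returns } b)\ \ge\ \frac{\text{marginal gain of }b}{tm}.\tag{1}$$
Once all particles are covered, the remaining iterations have gain zero. We denote the output by $\mathcal A^S$. The original pseudocode keeps drawing until it holds $r$ distinct boxes. Extra draws do not harm any of our guarantees.

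**Theorem 1** [Satsangi et al., 2017, corrected version]. *For a tile coding and $r\ge tm/2-1$,*
$$\mathbb E f(\mathcal A^S)\ge\Big(1-\frac1e-\Big(\frac r{r+1}\Big)^r\Big)\mathrm{OPT}.$$

Their display prints the last term as $r/(r+1)^r$. We state the form that their supporting lemma gives. Since $(r/(r+1))^r>1/e$, the ratio is below $1-2/e$.

### 3.3 SPARSE FAMILIES

Let $\mathcal A_1,\mathcal A_2\subseteq\mathcal X$ be disjoint. Call a pair in $\mathcal A_1\times\mathcal A_2$ *exposed* if some particle lies in both of its boxes and in no other box of $\mathcal A_1\cup\mathcal A_2$. The instance has *density at most $c$* if, for all such $\mathcal A_1,\mathcal A_2$, there are at most $c(|\mathcal A_1|+|\mathcal A_2|)$ exposed pairs.

This definition applies to any set system. It holds whenever the *2-shallow cell complexity* is at most $cN$, meaning that among any $N$ sets at most $cN$ pairs share an element that lies in none of the others.

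**Theorem 2** [Raman and Ray, 2020]. *Given finitely many pseudo-disks, join two of them if some point lies in these two and in no other. The resulting graph is planar.*

A bipartite planar graph has at most twice as many edges as vertices, so pseudo-disks have density at most 2. This includes disks and axis-parallel squares of arbitrary sizes, after a perturbation to general position that preserves the particles they cover.

## 4 LEVELS AND PRICES

Consider a run of PartiMax or of greedy maximization. Let $G_i$ be the box chosen in iteration $i$. Its *cell* $C_i$ is the set of particles first covered in that iteration. Write $g_i=|C_i|$ and $F=\sum_i g_i$. Let $\Delta_i(b)$ be the marginal gain of $b$ after $i-1$ iterations.

For a tolerance $h\ge0$, define
$$M_i(\theta)=\sum_{b:\ \Delta_i(b)>\theta}\Delta_i(b),\qquad \theta_i=\min\{\theta\ge0: M_i(\theta)\le h\}.$$
We call $\theta_i$ the *level* of iteration $i$. Thus $\theta<\theta_i$ exactly when $M_i(\theta)>h$. Marginal gains never increase, so $\theta_1\ge\dots\ge\theta_k$. For greedy maximization with $h=0$, we have $\theta_i=g_i$.

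Our first lemma shows that PartiMax rarely falls below its level.

**Lemma 1.** *Let $h=tm/r$, and let $N(\theta)$ be the number of iterations of PartiMax with $g_i\le\theta<\theta_i$. For every $\theta>0$,*
$$\mathbb E N(\theta)\le\frac{h}{(1-1/e)\,\theta}.$$

*Proof.* The quantity $\Phi_i=e^{-M_i(\theta)/h}$ lies in $(0,1]$ and is nondecreasing in $i$. Condition on a history with $\theta<\theta_i$, so that $\Phi_i<1/e$. By (1), the probability $\pi$ that $g_i\le\theta$ satisfies
$$\pi\le\big(1-M_i(\theta)/(tm)\big)^r\le\Phi_i .$$
If $g_i>\theta$, the gain of the chosen box drops to zero, so $M_{i+1}(\theta)\le M_i(\theta)-\theta$. In that case $\Phi_{i+1}-\Phi_i\ge\Phi_i\theta/h$. The conditional expected increase of $\Phi$ is therefore at least
$$(1-\pi)\Phi_i\theta/h\ \ge\ (1-1/e)\,\pi\theta/h.$$
Take expectations and sum over $i$. The total increase of $\Phi$ is at most 1, which gives the claim. ∎

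Lemmas 2–7 are deterministic. They concern a fixed run with $\gamma:=\theta_k>0$. In such a run all $k$ chosen boxes have positive gain, so they are distinct. We give every particle the mass $w(p)=1/\gamma$ and measure gains, levels, $h$, $F$ and $\mathrm{OPT}$ in this unit, so that $\theta_k=1$.

Fix a cutoff $\rho\in[e,4]$ and define the *shortfalls*
$$d_i=(\min\{\theta_i,\rho\}-g_i)_+,\qquad D=\sum_i d_i .$$
A particle $p\in C_i$ has level $\theta(p)=\theta_i$. A particle that is never covered has level 1. Iterations and particles of level at most $\rho$ are *active*.

For $\theta\in[1,\rho]$, let $R_b(\theta)$ be the mass of the particles in $b$ of level at most $\theta$. The *overflow* of $b$ is
$$x_b=\max_{1\le\theta\le\rho}(R_b(\theta)-\theta)_+ .$$
The maximum exists because $R_b$ is a nondecreasing right-continuous step function.

**Lemma 2.** $\sum_{b\in\mathcal X}x_b\le(1+\ln\rho)h$.

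*Proof.* Let $\bar R_b(\theta)$ equal $R_b(\theta)$ if $R_b(\theta)>\theta$, and 0 otherwise. If $i$ is the first iteration with $\theta_i\le\theta$, then $R_b(\theta)=\Delta_i(b)$. Hence $\sum_b\bar R_b(\theta)=M_i(\theta)\le h$, and it suffices to show that
$$x_b\le\bar R_b(\rho)+\int_1^\rho\frac{\bar R_b(\theta)}{\theta}\,d\theta .$$
Suppose $x_b>0$ is attained at $\theta_0$. Then $R_b(\theta)\ge\theta_0+x_b$ for all $\theta\ge\theta_0$. If $\theta_0+x_b>\rho$, the first term is at least $x_b$. Otherwise the integrand is at least 1 on $[\theta_0,\theta_0+x_b)$. ∎

We now let the optimal boxes pay for their particles. A *price* is a function $P:(-\infty,\rho]\to[0,\kappa]$ that equals $\kappa$ on $(-\infty,1]$.

Each $O\in\mathcal A^*$ lists its active particles in order of nondecreasing level. It assigns them consecutive intervals of length $w(p)$, starting at $-x_O$. By the definition of $x_O$, the interval of $p$ lies in $(-\infty,\theta(p)]$. The box pays $p$ the integral of $P$ over this interval. By Lemma 2,
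$$\text{total payment}\ \le\ k\int_0^\rho P(s)\,ds+\kappa(1+\ln\rho)h.\tag{2}$$

Let $X$ be the mass covered by $\mathcal A^*$ but not by the run, and $Y$ the mass covered by the run but not by $\mathcal A^*$. Then
$$X-Y=\mathrm{OPT}-F.\tag{3}$$
Every particle counted in $X$ has level 1, and so receives at least $\kappa w(p)$.

## 5 ANALYSIS

We treat tile codings and sparse families in turn, and then combine each with Lemma 1.

### 5.1 TILE CODINGS

An exchange argument shows that few optimal boxes matter to any one cell.

**Lemma 3.** *For a tile coding, let $q=\min\{8,2t_x\}$. There is an optimal selection $\mathcal A^*$ such that, for every $i$, the particles of $C_i$ covered by $\mathcal A^*$ are covered by at most $q$ of its boxes.*

*Proof.* Among all optimal selections, choose one for which the vector $(\mathbf 1[G_1\in\mathcal A^*],\dots,\mathbf 1[G_k\in\mathcal A^*])$ is lexicographically largest. If $G_i\in\mathcal A^*$, one box suffices for $C_i$.

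Suppose that $G_i\notin\mathcal A^*$ and that at least nine optimal boxes contain a particle of $C_i$. These boxes meet $G_i$, so they lie in the $3\times3$ block around $G_i$ in its own tiling. Replace them by the at most nine boxes of that block. The new selection is feasible and optimal, and it contains $G_i$. No $G_j$ with $j<i$ was removed, because such a box contains no particle of $C_i$. The vector has therefore increased, a contradiction. So eight boxes suffice.

For the other bound, the vertical lines of all tilings cut $G_i$ into $t_x$ columns. A box that meets a column spans its width and covers a top part or a bottom part of it. In each column, it suffices to keep the optimal box with the longest top part and the one with the longest bottom part. ∎

**Lemma 4.** *Suppose the conclusion of Lemma 3 holds for an integer $q\ge2$. Let $\alpha=1-(1-1/q)^q$ and $\rho=1/(1-\alpha)$. Then*
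$$F\ge\alpha\,\mathrm{OPT}-1.8h-D.$$

*Proof.* Let $\lambda=q/(q-1)$, so that $\rho=\lambda^q\in(e,4]$. Take $\kappa=\alpha=1-1/\rho$ and
$$P(s)=\lambda^{-j}-1/\rho\qquad\text{for }\lambda^{j-1}<s\le\lambda^j,\quad j=1,\dots,q.$$
This price is nonincreasing, and $\int_0^\rho P=1+q(1-1/\lambda)-1=1$. For $\lambda^{j-1}\le\theta\le\lambda^j$,
$$q\int_{\theta/\lambda}^{\theta}P=q\Big[\frac{\lambda^{j-1}-\theta/\lambda}{\lambda^{j-1}}+\frac{\theta-\lambda^{j-1}}{\lambda^j}\Big]-\frac\theta\rho=1-\frac\theta\rho.\tag{4}$$

Fix an active iteration $i$, and let $\psi(y)=\int_{\theta_i-y}^{\theta_i}P$ for $y\ge0$. This function is convex, nondecreasing and $\kappa$-Lipschitz. Since $P$ is nonincreasing, an optimal box that contains mass $y$ of $C_i$ pays at least $\psi(y)$ to that cell.

Let $Y_i$ be the mass of $C_i$ that $\mathcal A^*$ does not cover. At most $q$ optimal boxes cover the remaining mass $g_i-Y_i$. By convexity, (4) and $\theta_i\le g_i+d_i$, the cell receives at least
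$$q\,\psi\Big(\frac{g_i-Y_i}q\Big)\ \ge\ q\,\psi\Big(\frac{\theta_i}q\Big)-\kappa(d_i+Y_i)\ \ge\ 1-\frac{g_i}\rho-d_i-\kappa Y_i .$$
For an inactive iteration, $g_i+d_i\ge\rho$. The last expression is then nonpositive and is still a valid lower bound.

Sum over the cells and add the payment $\kappa X$ to the uncovered particles. By (2) and (3),
$$k-F/\rho-D+\kappa(\mathrm{OPT}-F)\le k+\kappa(1+\ln\rho)h .$$
Finally, $\kappa+1/\rho=1$ and $\kappa(1+\ln\rho)\le\frac34(1+\ln4)<1.8$. ∎

### 5.2 SPARSE FAMILIES

Without tilings, a cell may take a little from each of many optimal boxes. Low density does not directly limit these contacts, because later chosen boxes can cover them and stop them from being exposed. However, a box that re-covers much mass had a large gain earlier, and the levels limit such gains.

Throughout this subsection, $\rho=e$ and the density is at most $c$, where $c\ge2$. For an active particle $p\in C_i$, let $\ell(p)$ be the number of iterations $j>i$ with $p\in G_j$. Let
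$$\Lambda=\sum_{j\text{ active}}\ln(e/\theta_j).$$

**Lemma 5.** *Summing over the active particles covered by the run,*
$$\sum_p\frac{w(p)\ell(p)}{\theta(p)}\le\Lambda+2h+D.$$

*Proof.* Only active iterations $j$ contribute to $\ell(p)$. Fix one, and consider the active particles of $G_j$ that were covered before iteration $j$. Their levels are at least $\theta_j$. Let $W(\theta)$ be the mass of those with level at most $\theta$. For $\theta\in[\theta_j,e]$,
$$W(\theta)\le R_{G_j}(\theta)-g_j\le\theta-\theta_j+x_{G_j}+d_j .$$
The contribution of $j$ to the sum is therefore
$$\frac{W(e)}e+\int_{\theta_j}^e\frac{W(\theta)}{\theta^2}\,d\theta\ \le\ \ln\frac e{\theta_j}+\frac{x_{G_j}+d_j}{\theta_j}.$$
Sum over $j$, using $\theta_j\ge1$ and Lemma 2. ∎

For an active iteration $i$ and $O\in\mathcal A^*$, consider the particles of $C_i$ whose only optimal box is $O$. If this set is nonempty, we call it a *bite*. For a bite $B$, let $\ell(B)=\min_{p\in B}\ell(p)$.

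**Lemma 6.** $\sum_B(9/25)^{\ell(B)}\le\frac{41}{16}ck$.

*Proof.* In each bite $B$, fix a particle that attains $\ell(B)$. Form a set $J$ by keeping each iteration independently with probability $16/25$. A bite *survives* if its own iteration is kept and none of the $\ell(B)$ later iterations covering its fixed particle is kept. This has probability $\frac{16}{25}(9/25)^{\ell(B)}$.

Let $\mathcal A_1=\{G_j:j\in J\}\setminus\mathcal A^*$ and $\mathcal A_2=\mathcal A^*$. If $G_i\notin\mathcal A^*$, each surviving bite of iteration $i$ gives a distinct exposed pair $(G_i,O)$. If $G_i\in\mathcal A^*$, iteration $i$ has at most one bite. Hence at most $c(|J|+k)$ bites survive. The expectation of this bound is $\frac{41}{25}ck$, and dividing by $16/25$ gives the claim. ∎

**Lemma 7.** *Let $\alpha=1-\frac1e+\frac1{(9c+8)e}$. Then*
$$F\ge\alpha\,\mathrm{OPT}-1.4h-1.04D.$$

*Proof.* Set
$$\delta=\frac1{9c+7},\qquad z=\frac{5\delta}2,\qquad \nu=\frac{z^2}{1-z}=\frac{25\delta}{36c+18},\qquad\kappa=1+\delta-\frac1e .$$
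For $c\ge2$ we have $25(1+41c/32)\le36c+18$, and so
$$(1+41c/32)\,\nu\le\delta.\tag{5}$$
We also need the following consequence of $\ln(1+a)\ge2a/(2+a)$ for $a\geq 0$. For $A>0$ and $y\ge0$,
$$\int_0^1\Big(A+y-\frac As\Big)_+ds=y-A\ln\Big(1+\frac yA\Big)\le\frac{y^2}{2A+y}.\tag{6}$$

Give an active particle $p$ the *value* $w(p)\,v(\theta(p))$, where
$$v(\theta)=\frac{1+\delta\ln(e/\theta)}\theta-\frac1e .$$
The function $v$ decreases from $v(1)=\kappa$ to $v(e)=0$. Let $V$ be the total value of the active particles covered by $\mathcal A^*$. We bound $V$ from both sides.

*Lower bound.* For active $i$, the inequality $\theta_i\le g_i+d_i$ gives
$$g_iv(\theta_i)\ \ge\ \theta_iv(\theta_i)-\kappa d_i\ \ge\ 1+\delta\ln(e/\theta_i)-g_i/e-(1+\delta)d_i .$$
For inactive $i$, we have $0\ge1-g_i/e-(1+\delta)d_i$. Also, $V\ge\kappa X-\kappa Y+\sum_{i\text{ active}}g_iv(\theta_i)$. Together with (3), these give
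$$V\ge\kappa\,\mathrm{OPT}-(1+\delta)F+k+\delta\Lambda-(1+\delta)D.\tag{7}$$

*The price.* For $1<s\le e$, let
$$P(s)=\frac{\delta\ln(e/s)}s+\max\Big\{\frac{1-z}s-\frac1e,\ \frac1{2s}-\frac1{2e}\Big\}.$$
The maximum exceeds its first argument by $\frac12\big(\frac1e-\frac{1-2z}s\big)_+$. After rescaling $s$ by $e$, (6) with $A=1-2z$ and $y=2z$ shows that this excess has integral at most $\nu$. Thus
$$\int_0^eP\le\kappa+\frac\delta2+\Big(\frac1e-z\Big)+\nu=1-\delta+\nu.\tag{8}$$

*Upper bound.* A particle counted in $X$ is paid its full value. So is an active particle that lies in two or more optimal boxes, because $P(s)\ge v(\theta)/2$ whenever $s\le\theta$. All other particles counted in $V$ belong to bites.

Let $B$ be a bite of level $\theta$, and write $\ell=\ell(B)$. Its intervals form a subset of $(-\infty,\theta]$ of measure $w(B)$. For $s\le1$ we have $v(\theta)-P(s)\le0$. For $1<s\le\theta$ we have $v(\theta)-P(s)\le1/\theta-(1-z)/s$. Therefore
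$$\text{value}(B)-\text{payment}(B)-\frac{\delta\ell\,w(B)}\theta\ \le\ \int_0^\theta\Big(\frac{1-\delta\ell}\theta-\frac{1-z}s\Big)_+ds\ \le\ \frac\nu2\Big(\frac9{25}\Big)^{\ell}.$$
The last step rescales $s$ by $\theta$ and applies (6) with $A=1-z$ and
$$y=(z-\delta\ell)_+=z(1-2\ell/5)_+\le z(3/5)^\ell .$$

Sum over the bites, and use (2), (8) and Lemmas 5 and 6. This gives
$$V\le k(1-\delta+\nu)+2\kappa h+\delta(\Lambda+2h+D)+\tfrac{41}{32}c\nu k .$$
By (5), it follows that $V\le k+\delta\Lambda+2(\kappa+\delta)h+\delta D$. Comparing with (7),
$$(1+\delta)F\ge\kappa\,\mathrm{OPT}-2(\kappa+\delta)h-(1+2\delta)D.$$
Divide by $1+\delta$. We have $\kappa/(1+\delta)=\alpha$, and $\delta\le1/25$ gives the stated error constants. ∎

### 5.3 MAIN GUARANTEE

**Theorem 3.** *Suppose that one of the following holds:*

*(a) $\mathcal X$ is a tile coding, and $\alpha=1-(1-1/q)^q$ with $q=\min\{8,2t_x\}$;*

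*(b) the instance has density at most $c$, where $c\ge2$, and $\alpha=1-\frac1e+\frac1{(9c+8)e}$.*

*Then, for all $k,r\ge1$, PartiMax satisfies*
$$\mathbb E f(\mathcal A^S)\ \ge\ \alpha\,\mathrm{OPT}-\frac{8tm}r,$$
*and greedy maximization covers at least $\alpha\,\mathrm{OPT}$ particles.*

*Proof.* We return to the original units, in which $D=\sum_i(\min\{\theta_i,\rho\gamma\}-g_i)_+$. When $\gamma>0$, Lemmas 3 and 4 in case (a), and Lemma 7 in case (b), give
$$F\ge\alpha\,\mathrm{OPT}-1.8h-1.04D.\tag{9}$$

For greedy maximization, take $h=0$. If $\gamma=0$, all particles are covered. Otherwise $D=0$, and (9) is the claim.

For PartiMax, take $h=tm/r$ and $u=\mathrm{OPT}/k$, and define
$$D^*=\frac u4N\Big(\frac u4\Big)+\int_{u/4}^{3u}N(\theta)\,d\theta .$$
If $\gamma>u/4$, every level exceeds $u/4$, so $N(\theta)\le N(u/4)$ for $\theta\le u/4$. In that event,
$$\sum_i(\min\{\theta_i,3u\}-g_i)_+=\int_0^{3u}N(\theta)\,d\theta\le D^*.\tag{10}$$

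We claim that every run satisfies (9) with $D^*$ in place of $D$. Since $\alpha\le3/4$ and $\rho\le4$, this follows from three cases.

- If $\gamma\le u/4$, then $\mathrm{OPT}-F\le\sum_{O\in\mathcal A^*}\Delta_k(O)\le k\gamma+h$. Hence $F\ge\frac34\mathrm{OPT}-h$.
- If $\gamma\ge3u/4$, then (10) gives $F\ge\frac34\mathrm{OPT}-D^*$.
- Otherwise $\rho\gamma\le3u$. Then (10) gives $D\le D^*$, and (9) applies.

By Lemma 1,
$$\mathbb E D^*\le\frac{1+\ln12}{1-1/e}\,h<5.52h .$$
The expected loss is therefore at most $(1.8+1.04\cdot5.52)h<8h$. ∎

Theorem 3 gives the ratio $\alpha-\varepsilon$ once $r\ge8tm/(\varepsilon\,\mathrm{OPT})$. If the best $k$ boxes hold a fraction $\varphi$ of the particles, this reads $r\ge8t/(\varepsilon\varphi)$, with no further dependence on $n$, $m$ or $k$.

For tile codings, $r$ can also be set without knowing $\mathrm{OPT}$. The best $k$ boxes of the smallest tiling show that $\mathrm{OPT}\ge m\min\{1,kt/n\}$. Hence $r\ge8\max\{t,n/k\}/\varepsilon$ always suffices.

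Under the hypothesis of Theorem 1, the additive loss in Theorem 3 is at most $16+16/r$ particles. For instances where $\mathrm{OPT}$ is so small that this matters, we add a bound that adapts the hitting argument of Mirzasoleiman et al. [2015].

**Theorem 4.** *For every tile coding and every $r\ge1$,*
$$\mathbb E f(\mathcal A^S)\ge(1-1/e)(\mathrm{OPT}-\beta),\qquad\text{where }\beta=\frac{tm}{r+1}\Big(\frac r{r+1}\Big)^r .$$

*Proof.* Condition on the first $i-1$ iterations, and let $F_{i-1}$ be their coverage. Put $H=\sum_{O\in\mathcal A^*}\Delta_i(O)$, so that $H\ge\mathrm{OPT}-F_{i-1}$.

If $H>0$, some draw is an optimal box with probability at least $1-(1-H/(tm))^r$. Given this, the first such draw equals $O$ with probability $\Delta_i(O)/H$. By Cauchy–Schwarz, its expected gain is at least $H/k$.

The maximum of $H(1-H/(tm))^r$ over $[0,tm]$ is $\beta$. Hence, also when $H=0$,
$$\mathbb E g_i\ge(H-\beta)/k\ge(\mathrm{OPT}-\beta-F_{i-1})/k .$$
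Induction gives $\mathbb E F\ge(1-(1-1/k)^k)(\mathrm{OPT}-\beta)$. This proves the claim if $\mathrm{OPT}\ge\beta$, and otherwise the claim is trivial. ∎

If $r\ge tm/2-1$, then $\beta\le1$. Theorem 4 then gives a ratio above $0.316$ whenever $\mathrm{OPT}\ge2$, and PartiMax is optimal when $\mathrm{OPT}=1$. So the bound of Theorem 1 is improved on every instance.

## 6 WORST-CASE INSTANCES

We now show how much room Theorem 3 leaves. Part (ii) below uses the classical tight example for greedy coverage (see Hochbaum and Pathria [1998]).

**Theorem 5.**

*(i) No constant above $23/32$ can replace $\alpha$ in Theorem 3 for all tile codings.*

*(ii) For an integer $c\ge2$, no constant above*
$$1-\Big(1-\frac1{2c}\Big)^{2c}=1-\frac1e+\frac1{4ec}+O(c^{-2})$$
*can replace $\alpha$ in Theorem 3(b).*

*(iii) For any $t$ tilings of a large enough image, any $k,L\ge1$ and any $m\ge4kL$, there is an instance with $\mathrm{OPT}=2kL$ on which PartiMax with $r$ independent draws has*
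$$\mathbb E f(\mathcal A^S)\le\Big(\frac12+\frac{r\,\mathrm{OPT}}{tm}\Big)\mathrm{OPT}.$$

*Proof.* On a fixed instance, PartiMax makes greedy choices with probability tending to 1 as $r\to\infty$. For (i) and (ii), it therefore suffices to bound every greedy run and then let the scale $L$ grow.

(i) Take $k=4$, the unit grid, and its translate by $(\frac12,\frac12)$. For all choices of signs, place

- $2L$ particles at $(\pm\frac14,\pm\frac14)$,
- $3L$ particles at $(\pm\frac14,\pm\frac34)$,
- $3L-1$ particles at $(\pm\frac34,\pm\frac34)$.

Four boxes of the first grid cover all $32L-4$ particles. Greedy takes the central box of the second grid, then the boxes above and below it, and then a box of gain $3L-1$. It covers $23L-1$ particles.

(ii) Let $k=2c$, and let $L$ be a multiple of $k^k$. Take sets $O_1,\dots,O_k$ and $G_1,\dots,G_k$. For each $i$ and $j$, put $\frac Lk(1-\frac1k)^{i-1}$ particles in exactly $G_i$ and $O_j$. Give each $O_j$ another $L(1-\frac1k)^k$ particles of its own, and each $G_i$ one particle of its own.

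A subfamily with $a$ of the sets $O_j$ and $a'$ of the sets $G_i$ has at most $aa'\le c(a+a')$ intersecting pairs. So the density is at most $c$.

After $G_1,\dots,G_{i-1}$ are chosen, every $O_j$ has gain $L(1-\frac1k)^{i-1}$. The set $G_i$ has one more, and the later sets $G_{i'}$ have less than $G_i$. Greedy therefore chooses $G_1,\dots,G_k$ and covers $kL(1-(1-\frac1k)^k)+k$ particles, while $\mathrm{OPT}\ge kL$.

(iii) Choose $k$ *special* boxes far apart. In each, put $L$ particles near each of two opposite corners, so that no other box covers both clusters. Place each remaining particle far from all others. Then $\mathrm{OPT}=2kL$, and every box that is not special has gain at most $L$.

At least $m/2$ particles remain uncovered throughout the run. An iteration therefore draws a special box with probability at most $2r\,\mathrm{OPT}/(tm)$, and its expected gain is at most $L(1+2r\,\mathrm{OPT}/(tm))$. Sum over the $k$ iterations. ∎

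By (ii), the worst-case ratio of greedy maximization at density $c$ is $1-1/e+\Theta(1/c)$. By (iii), any fixed ratio above $1/2$ requires $r=\Omega(tm/\mathrm{OPT})$, which is the order that Theorem 3 shows to be sufficient.

## 7 CONCLUSIONS & FUTURE WORK

PartiMax exceeds the ratio $1-1/e$ on every tile coding, using a sample of optimal order and with no change to the algorithm. It also exceeds this ratio on every sparse family of boxes, where its advantage has order exactly $1/c$ in the worst case. We have not determined the best constant for tile codings, which lies between $0.656$ and $0.719$. Closing this gap, and extending the analysis to boxes with unequal detection costs, remain open.
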